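# Online Power Optimization from ACK/NACK Feedback Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—A device that transmits at a fixed rate learns one thing for free: whether its packet was decoded. We ask whether this bit suffices for online power allocation over $S$ subcarriers. The channel gains are bounded and may vary adversarially, and the loss is the transmit power plus a penalty on the rate shortfall. The device never observes this loss. Suppose that each subcarrier could carry the target rate alone at full power. We show that one randomly dithered transmission then turns the bit into an almost unbiased gradient estimate of polylogarithmic size. The resulting policy has average regret $\mathcal O(T^{-1/2})$ after $T$ stages, up to logarithmic factors and with high probability. This rate is optimal outside trivial cases. Each stage that violates the power condition adds only a polylogarithmic term to the total regret. Some condition is necessary: for a large enough penalty weight, we find the exact gain threshold that separates linear from sublinear regret. All results hold for fixed $S$. The constants, including the exponent of the logarithm, depend on $S$ and on the other system parameters.**

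***Index Terms*—IoT networks, online power allocation, ACK/NACK feedback, partial monitoring, Mellin transform**

## I. Introduction

Feedback is expensive in a dense Internet of things (IoT) network. Every channel measurement returned to a device uses spectrum, and mobility and interference soon make it obsolete. A basic design question is therefore how little a device can be told while still adapting its transmit power well.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] posed this question as a regret minimization problem with no statistical model of the network. Their device pays for its power and for any shortfall from a target rate. They obtained average regret $\mathcal O(T^{-1/2})$ when the gradient of this loss is fed back, and $\mathcal O(T^{-1/4})$ when only its value is.

Even the value is a demanding signal, since the receiver must measure how far a failed transmission fell short and report it. What a link layer normally supplies is an acknowledgment (ACK) or its absence (NACK). This bit is the same for a narrow miss and for a complete failure, so it is unclear whether it allows vanishing regret at all. We show that, with enough power in reserve, it gives the rate obtained in [1] from full gradient feedback, up to logarithms.

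### A. Summary of contributions and paper outline

Throughout, the number of subcarriers is fixed, the gains are bounded and the horizon $T$ is known. A packet is acknowledged exactly when the Shannon rate reaches the target. Section II gives the model.

Section III identifies a curvature property of the loss, although the loss is neither strongly convex nor exp-concave. As a first consequence, gradient feedback gives total regret $\mathcal O(\log T)$.

Section IV contains the main result. Call a stage *faded* if some subcarrier could not carry the target rate alone at full power. At every other stage, one ACK/NACK bit yields a gradient estimate of polylogarithmic size and negligible bias (Theorem 1). This gives total regret $\tilde{\mathcal O}(\sqrt T+D)$ with high probability, where $D$ is the number of faded stages (Theorem 2).

Section V shows that $\sqrt T$ cannot be improved, even for i.i.d. channels (Theorem 3). It also proves sublinear regret, without a rate, whenever the device knows one allocation strictly below its budget that always meets the target (Theorem 4). For a large enough penalty weight, these results locate the gain threshold for learnability (Corollary 2). Proofs are in the Appendix.

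### B. Related works

Power-plus-shortfall losses with gradient feedback also appear in [2]. Logarithmic regret is known for strongly convex and exp-concave losses [3], and for energy efficiency when the channels stay above a threshold [4]. Adaptation from ACK/NACK bits has been studied under statistical channel models [5], [6].

The scalar-feedback rate of [1] is that of one-point gradient estimation [7]. Bandit convex optimization has since reached total regret $\tilde{\mathcal O}(\sqrt T)$ [8], [9], most recently $\tilde{\mathcal O}(S^{3/2}\sqrt T)$ [10], [11]. These methods need an unbiased observation of the loss. A randomized quantizer at the receiver, or a randomized code rate, could supply one. The decoding indicator of a fixed-rate link is not such an observation. We know of no earlier sublinear regret bound for this loss and this feedback.

Our problem is a partial monitoring game. When losses are linear combinations of observable signals, forced exploration gives regret $\mathcal O(T^{2/3})$ in finite games [12], and we follow that template. The difficulty is to show that such combinations exist with small coefficients. The use of curvature to reach $\sqrt T$, and the pattern of our lower bound, are familiar from dynamic pricing [13].

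Recovering a mixture from threshold observations is also an inverse problem. It arises in binary choice models [14] and for generalized Radon transforms, whose injectivity has been analyzed by Mellin transform [15]. We need a quantitative inversion of a transform that may have zeros. We avoid them by averaging over complex circles, an idea from the Malgrange–Ehrenpreis theorem [16].

## II. Model and Problem Formulation

We use the model of [1], with target rate $R>0$, power budget $P>0$ and penalty weight $\lambda>0$. For a vector $v$, we write $|v|$ for its $\ell_1$ norm, $\|v\|$ for its Euclidean norm and $\Sigma v$ for the sum of its coordinates. The symbol $\circ$ is the coordinatewise product, and logarithms are natural.

The feasible set is $\mathcal P=\{p\in\mathbb R_+^S:\Sigma p\le P\}$. For $u\in\mathbb R_+^S$, define the rate, the shortfall and the NACK indicator by

$$\phi(u)=\sum_s\log(1+u_s),\qquad H(u)=[R-\phi(u)]^+,\qquad F(u)=\mathbb 1\{\phi(u)<R\}.$$

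At stage $t$, the network chooses effective gains $w(t)\in[0,W]^S$. They may depend on everything that happened earlier, but not on the device's random draws at stage $t$. The device transmits with $p(t)\in\mathcal P$ and incurs $L_t(p(t))$, where

$$L_t(p)=\Sigma p+\lambda H(w(t)\circ p).$$

It observes only the bit $F(w(t)\circ p(t))$. Its regret is

$$Reg(T)=\sum_{t=1}^TL_t(p(t))-\min_{q\in\mathcal P}\sum_{t=1}^TL_t(q).$$

Two gain levels will matter:

$$w_*=\frac{e^R-1}{P},\qquad w_\circ=\frac{S(e^{R/S}-1)}{P}.$$

Gain $w_*$ lets one subcarrier meet the target at full power. Gain $w_\circ$ on every subcarrier lets the uniform full-power allocation meet it. For every $S$, we have $1\le w_*/w_\circ\le(e^R-1)/R$. Stage $t$ is *faded* if $\min_sw_s(t)<w_*$, and $D(T)$ is the number of faded stages.

The letters $c,C$ denote positive constants that depend only on $(S,R,P,\lambda,W)$ and may change between occurrences.

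## III. First-Order Feedback

We first treat gradient feedback, in a form that tolerates estimation errors. Let $Z$ be a scalar standard normal variable. For $\tau\ge0$, set

$$H_\tau(u)=\mathbb E\,H(e^{\tau Z}u),\qquad F_\tau(u)=\mathbb E\,F(e^{\tau Z}u).$$

Define

$$a_{0,s}(w,p)=\frac{w_sF(w\circ p)}{1+w_sp_s},\qquad a_\delta(w,p)=\mathbb E\,a_0(e^{\delta Z}w,p).$$

For $\delta>0$, we have $a_\delta(w,p)=-\nabla_pH_\delta(w\circ p)$. Thus $\mathbf 1-\lambda a_\delta$ is the gradient of a slightly smoothed loss. Finally, put

$$\kappa=\min\Big\{\frac1{8P},\frac1{2\lambda(1+2WP)}\Big\},\qquad \Phi(z)=\frac{z^2}2+\frac{2\kappa z^3}3,$$

and apply $\Phi'$ to vectors coordinatewise.

**Lemma 1.** *Let $\delta\in[0,1]$, $p,q\in\mathcal P$ and $g=\mathbf 1-\lambda a_\delta(w(t),p)$. Then*

$$L_t(p)-L_t(q)\le\langle g,\Phi'(p-q)\rangle-\kappa\|p-q\|^2+2\lambda S\delta .$$

This resembles strong convexity, with $\Phi'(p-q)$ in place of $p-q$. Ordinary projected gradient descent can exploit it. For $0\le\delta\le\min\{1,P/S\}$, let $\mathcal P_\delta=\{p\in\mathcal P:p_s\ge\delta\ \forall s\}$, with Euclidean projection $\Pi_\delta$. Starting from any $x(1)\in\mathcal P_\delta$, set

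$$x(t+1)=\Pi_\delta\big(x(t)-\mu_t\hat g(t)\big),\qquad \mu_t=(\Lambda+\kappa t/2)^{-1}.\tag{1}$$

**Proposition 1.** *Suppose that $\|\hat g(t)\|_\infty\le\Lambda P$ for all $t$. Let $q\in\mathcal P_\delta$, $\Delta(t)=x(t)-q$ and $g(t)=\mathbf 1-\lambda a_\delta(w(t),x(t))$. Then*

$$\begin{aligned}\sum_{t=1}^T[L_t(x(t))-L_t(q)]\le{}&2\Lambda P^2+2\lambda S\delta T+\sum_t\mu_t\|\hat g(t)\|^2\\&+\sum_t\Big[\langle g(t)-\hat g(t),\Phi'(\Delta(t))\rangle-\frac\kappa2\|\Delta(t)\|^2\Big].\end{aligned}\tag{2}$$

Taking $\delta=0$, $\hat g=g$ and $\Lambda=(1+\lambda W)/P$ improves the $\mathcal O(\sqrt T)$ bound of [1].

**Corollary 1.** *With exact gradient feedback, the policy $p(t)=x(t)$ has $Reg(T)\le C\log T$ for all $T\ge2$ and all gain sequences in $[0,W]^S$.*

## IV. ACK/NACK Feedback

With one subcarrier, the shortfall can be recovered from NACKs at higher powers. For $w\ge w_*$ and $0<p\le P$, direct integration gives

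$$H(wp)=\int_p^PF(wq)\Big(\frac1q-\frac1{q+(e^R-1)p}\Big)dq .$$

With several subcarriers, the boost needed to obtain an ACK no longer determines the shortfall. The shortfall also depends on how the received power is spread, so the device must vary the shape of its allocation too.

A *probe* at $x\in\mathcal P_\delta$ is a random pair $(\tilde p,\psi)\in\mathcal P\times\mathbb R^S$ whose law does not depend on the gains. The device transmits with $\tilde p$ and uses $\psi F(w\circ\tilde p)$ to estimate $a_\delta(w,x)$. The probe has *size* $B$ if $\|\psi\|\le B$ always. Its *bias* at $w$ is

$$\big\|\mathbb E[\psi F(w\circ\tilde p)]-a_\delta(w,x)\big\|.$$

**Theorem 1.** *Let $T\ge C$ and $\delta=1/T$. There is $B\in[1,C(\log T)^C]$ such that every $x\in\mathcal P_\delta$ has a probe of size $B$ whose bias is at most $B/T$ at every $w\in[w_*,W]^S$.*

For comparison, the usual one-point estimator has size of order $1/\delta$ at smoothing radius $\delta$, even though it sees the exact loss.

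The proof, in Appendices C and D, uses the fact that gains and powers enter only through their product. Multiplicative dithering is therefore a convolution, which the Mellin transform diagonalizes. On a cone of frequencies, the transform of $H$ is that of $F$ times a symbol of order $-1$. This gain of one order pays for the derivative. Outside the cone both transforms decay exponentially, so only frequencies of polylogarithmic size need to be inverted there.

The policy probes rarely and otherwise transmits at its current iterate.

> **ODA algorithm: Online Descent from Acknowledgments**
>
> **Parameters:** $\delta>0$; probes of size $B\ge1$; $\gamma=T^{-1/2}$; $\Lambda=(1+\lambda B/\gamma)/P$.
>
> **Initialization:** choose $x(1)\in\mathcal P_\delta$.
>
> **For** $t=1,\dots,T$:
> - With probability $1-\gamma$, transmit with $x(t)$ and set $\hat g(t)=\mathbf 1$.
> - Otherwise, draw a probe $(\tilde p,\psi)$ at $x(t)$ and transmit with $\tilde p$. Set $\hat g(t)=\mathbf 1$ after an ACK, and $\hat g(t)=\mathbf 1-\lambda\psi/\gamma$ after a NACK.
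> - Compute $x(t+1)$ from (1).

**Proposition 2.** *Let $b_t$ be the bias at $w(t)$ of the probe at $x(t)$. For $T\ge2$ and $\alpha\in(0,1)$, ODA satisfies, with probability at least $1-\alpha$,*

$$Reg(T)\le C\Big[B^2\sqrt T\log(T/\alpha)+\delta T+\sum_tb_t\Big].$$

With the probes of Theorem 1, we have $b_t\le B+2W\sqrt S$ at faded stages and $b_t\le B/T$ at all others. This proves our main result.

**Theorem 2.** *Let $T\ge C$ and $\alpha\in(0,1)$. For any adaptively chosen gains in $[0,W]^S$, ODA with the probes of Theorem 1 satisfies, with probability at least $1-\alpha$,*

$$Reg(T)\le C(\log T)^C\Big[\sqrt T\log(2/\alpha)+D(T)\Big].$$

*In particular, if no stage is faded, then $\mathbb E[Reg(T)]\le C\sqrt T(\log T)^C$.*

The device need not know $D(T)$ or recognize faded stages. Its state is one power vector, and its dither comes from a fixed distribution determined before transmission starts.

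## V. Limits of ACK/NACK Feedback

If $\lambda W\le1$, silence is optimal for every channel. If $W<w_\circ$, no packet is ever acknowledged. Away from these cases, the $\sqrt T$ term is unavoidable.

**Theorem 3.** *Suppose that $W>\max\{w_\circ,1/\lambda\}$ and $0\le w_{\min}<W$. There is $c>0$, depending also on $w_{\min}$, such that the following holds for every $T$ and every ACK/NACK policy.*

*a) Some i.i.d. gain process in $[w_{\min},W]^S$ gives $\mathbb E[Reg(T)]\ge c\sqrt T$.*

*b) If $\max\{w_{\min},1/\lambda\}<w_\circ$, some such process gives $\mathbb E[Reg(T)]\ge cT$.*

Part b) shows that a power reserve is necessary. For sublinear regret, a weak reserve suffices, and individual subcarriers may even have zero gain.

**Theorem 4.** *Suppose that the device knows $\bar p\in\mathbb R_+^S$ with $\Sigma\bar p<P$ and $\phi(w(t)\circ\bar p)\ge R$ for all $t$. Then ODA with suitable probes has $\mathbb E[Reg(T)]\le o(T)$, uniformly over all such adaptive gain processes in $[0,W]^S$.*

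If all gains are at least $w_{\min}>w_\circ$, we may take $\bar p_s=(e^{R/S}-1)/w_{\min}$. Theorems 2–4 then give the following classification.

**Corollary 2.** *Suppose that $1/\lambda<w_\circ$ and $W>\max\{w_*,w_{\min}\}$. For gains in $[w_{\min},W]^S$, the minimax expected regret under ACK/NACK feedback is:*

- *$\Theta(T)$ if $w_{\min}<w_\circ$;*
- *$o(T)$ if $w_{\min}>w_\circ$;*
- *of order $\sqrt T$, up to logarithmic factors, if $w_{\min}\ge w_*$.*

## VI. Conclusions

For bounded gains and a fixed number of subcarriers, ACK/NACK bits give regret $\tilde\Theta(\sqrt T)$ in all nontrivial cases, provided that each subcarrier can meet the target at full power. No channel estimate or loss value has to be fed back.

Two questions remain. Our constants are not explicit and may grow rapidly with $S$, so the results do not establish practical performance at short horizons. We also obtain no rate under the weaker assumption of Theorem 4, and in particular none for $w_\circ<w_{\min}<w_*$.

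## Appendix

### A. First-order feedback

*Proof of Lemma 1.* Write $\Delta=p-q$. For any $w\in\mathbb R_+^S$,

$$H(w\circ p)-H(w\circ q)\le\sum_s\log\big(1-a_{0,s}(w,p)\Delta_s\big).$$

Indeed, if $F(w\circ p)=1$, the right side is $\phi(w\circ q)-\phi(w\circ p)$. Otherwise it is zero and the left side is nonpositive.

Apply this with gains $e^{\delta Z}w(t)$, and use Jensen's inequality and $|H_\delta-H|\le S\delta$. With $a=a_\delta(w(t),p)\in[0,2W]^S$, we get

$$L_t(p)-L_t(q)\le\sum_s[\Delta_s+\lambda\log(1-a_s\Delta_s)]+2\lambda S\delta .$$

For $-1<z\le2WP$, we have $\log(1+z)\le z-z^2/(2+4WP)$. Since $\lambda a_s=1-g_s$, the $s$-th summand is at most

$$g_s\Delta_s-\kappa(1-g_s)^2\Delta_s^2\le g_s(\Delta_s+2\kappa\Delta_s^2)-\kappa\Delta_s^2 .\qquad∎$$

*Proof of Proposition 1.* On $[-2P,2P]$ we have $0\le\Phi''\le2$ and $\Phi'(z)\ge z$, and $\Phi'(z)$ has the sign of $z$. Let $V(x)=\sum_s\Phi(x_s-q_s)$. On $\mathcal P$, it satisfies $0\le V(x)\le\|x-q\|^2\le2P^2$.

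Put $y=x(t)-\mu_t\hat g(t)$ and $x'=\Pi_\delta(y)$, so that $\|y-q\|_\infty\le2P$. The optimality conditions give $y-x'=\eta_0\mathbf 1-\eta$ with $\eta_0\ge0$ and $\eta\in\mathbb R_+^S$. Here $\eta_0>0$ only if $\Sigma x'=P$, and $\eta_s>0$ only if $x'_s=\delta$. By convexity,

$$V(y)-V(x')\ge\eta_0\sum_s\Phi'(x'_s-q_s)-\sum_s\eta_s\Phi'(x'_s-q_s)\ge0 .$$

Taylor's formula for $V(y)$ now gives

$$\langle\hat g(t),\Phi'(\Delta(t))\rangle\le\frac{V(x(t))-V(x(t+1))}{\mu_t}+\mu_t\|\hat g(t)\|^2 .$$

Summed over $t$, the first term is at most $2\Lambda P^2+\frac\kappa2\sum_t\|\Delta(t)\|^2$. Lemma 1 completes the proof. ∎

### B. Regret of ODA: proof of Proposition 2

Let $\mathbb E_t$ condition on the past and on $w(t)$. We use the following form of Freedman's inequality [17]. If $X_t\le1/\theta$ are martingale differences and $\theta>0$ is fixed, then with probability at least $1-\alpha'$,

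$$\sum_tX_t\le\theta\sum_t\mathbb E_tX_t^2+\theta^{-1}\log(1/\alpha').\tag{3}$$

Let $\iota_t$ indicate a probing stage. Apply (3) to $\iota_t-\gamma$ with $\theta=1$, and to $\mu_t(\iota_t-\gamma)$ with $\theta=\Lambda$. Since $\sum_t\mu_t\le C\log T$ and $1/\Lambda\le C\gamma$, we obtain

$$\sum_t\iota_t\le2\gamma T+\log(1/\alpha'),\qquad\sum_t\mu_t\iota_t\le C\gamma\log(T/\alpha').$$

Each probing stage costs at most $C$ more than transmitting with $x(t)$. The second bound gives

$$\sum_t\mu_t\|\hat g(t)\|^2\le CB^2\gamma^{-1}\log(T/\alpha').$$

Next fix $q\in\mathcal P_\delta$ and let $X_t=\langle\mathbb E_t\hat g(t)-\hat g(t),\Phi'(\Delta(t))\rangle$. Then $|X_t|\le CB/\gamma$ and $\mathbb E_tX_t^2\le CB^2\gamma^{-1}\|\Delta(t)\|^2$. With $\theta=c\gamma/B^2$, inequality (3) yields

$$\sum_tX_t\le\frac\kappa2\sum_t\|\Delta(t)\|^2+CB^2\gamma^{-1}\log(1/\alpha').$$

Also, $\|g(t)-\mathbb E_t\hat g(t)\|=\lambda b_t$ and $\Lambda\le CB/\gamma$. Insert these bounds into (2), and take a union bound over a $1/T$-net of $\mathcal P_\delta$ with at most $(CT)^S$ points. The losses are $C$-Lipschitz, and every point of $\mathcal P$ is within $C(\delta+1/T)$ of the net. Setting $\gamma=T^{-1/2}$ proves the claim. ∎

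### C. Mellin transforms of the shortfall and the NACK indicator

For $\zeta\in\mathbb C^S$ with positive real parts, write

$$\hat f(\zeta)=\int_{\mathbb R_+^S}f(u)\prod_su_s^{\zeta_s-1}\,du,\qquad\Gamma(\zeta)=\prod_s\Gamma(\zeta_s).$$

For $m=1,2$ and any $\zeta\in\mathbb C^S$, define

$$I_m(\zeta)=\frac1{2\pi i}\int e^{\beta R}\beta^{-m}\prod_s\frac{\Gamma(\beta-\zeta_s)}{\Gamma(\beta)}\,d\beta .\tag{4}$$

The contour comes from $-\infty$ horizontally, passes counterclockwise around the leftward half-lines issuing from $0,\zeta_1,\dots,\zeta_S$, and returns horizontally.

We use Stirling's formula for $\log\Gamma(z)$, whose remainder is $\mathcal O(1/\operatorname{dist}(z,(-\infty,0]))$ [18]. It shows that the product in (4) is $\mathcal O(|\beta|^{-\operatorname{Re}\Sigma\zeta})$ away from these half-lines, locally uniformly in $\zeta$. Hence $I_m$ is entire.

**Lemma 2.** *If all $\operatorname{Re}\zeta_s>0$, then $\hat F(\zeta)=\Gamma(\zeta)I_1(\zeta)$ and $\hat H(\zeta)=\Gamma(\zeta)I_2(\zeta)$.*

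*Proof.* As functions of $R$, the quantities $F(u)$ and $H(u)$ have Laplace transforms $\beta^{-m}\prod_s(1+u_s)^{-\beta}$, with $m=1$ and $m=2$ respectively. For $\operatorname{Re}\beta>\operatorname{Re}\zeta_s$, the beta integral gives

$$\int_0^\infty u^{\zeta_s-1}(1+u)^{-\beta}du=\frac{\Gamma(\zeta_s)\Gamma(\beta-\zeta_s)}{\Gamma(\beta)}.$$

Invert the Laplace transform along a vertical line. The decay just noted makes this integral absolutely convergent and lets us bend the line into the contour of (4). ∎

Let $Q=I_2/I_1$.

**Lemma 3.** *There is $C_0\ge1$ such that the following holds for $\zeta=\eta+i\xi$ with $\eta,\xi\in\mathbb R^S$. Put $\rho=|\xi|$ and $E=C_0(1+|\eta|)$.*

*a) If $\rho\ge E$, then $|I_m(\zeta)|\le\rho^{1/2-m-\Sigma\eta}\,e^{\frac\pi2|\Sigma\xi|+E}$.*

*b) If $|\Sigma\xi|\ge E$, then $|I_1(\zeta)|\ge\rho^{-1/2-\Sigma\eta}\,e^{\frac\pi2|\Sigma\xi|-E}$ and $|Q(\zeta)|\le C_0/\rho$.*

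*Proof.* Fix $v\in\mathbb R^S$ with $|v|=1$, and consider $\zeta=\rho\omega$ with $\omega$ near $iv$. By complex conjugation we may assume $\Sigma v\ge0$, so that $\bar v=\max_sv_s>0$. Substituting $\beta=\rho b$ and using Stirling's formula gives

$$I_m(\rho\omega)=\frac{\rho^{1-m-\Sigma\zeta}}{2\pi i}\int e^{\rho f(b)}b^{-m}A(b)\big(1+\mathcal O(1/\rho)\big)\,db,$$

where

$$f(b)=Rb+\sum_s\big[(b-\omega_s)\log(b-\omega_s)-b\log b+\omega_s\big],\qquad A(b)=\prod_s\frac{b^{1/2}}{(b-\omega_s)^{1/2}}.$$

This holds on any contour at a fixed positive distance from the branch cuts.

*The saddle point.* First take $\omega=iv$. Then $f$ is continuous on the closed right half-plane, and

$$\operatorname{Re}f(it)=\frac\pi2\sum_s(|t|-|t-v_s|).$$

Put $h=\frac\pi2\Sigma v$. For $t\ge0$ this expression is at most $h$, with equality exactly when $t\ge\bar v$. For $t\le0$ it is at most $-h$.

For $t>\bar v$, the derivative $f'(it)=R+\sum_s\log(1-v_s/t)$ is real. As a function of $1/t$ it is concave, equals $R$ at zero, and tends to $-\infty$ as $t\downarrow\bar v$. It therefore has a unique zero $t_+$. This zero is simple, and $f'(it)$ has the sign of $t-t_+$.

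*The upper half of the contour.* Choose $t_1>t_++2$ such that $\operatorname{Re}f'(b)\ge R/2$ whenever $|b|\ge t_1$ and $|\omega|\le2$. For small $\varepsilon>0$, use the polygonal path

$$\varepsilon\ \to\ \varepsilon+i(t_+-\varepsilon)\ \to\ -\varepsilon+i(t_++\varepsilon)\ \to\ -\varepsilon+it_1\ \to\ -\infty+it_1 .$$

We claim that $\operatorname{Re}f<h$ on this path except at $it_+$. Write $b=r+it$. Since $\operatorname{Re}f'(b)\to-\infty$ as $b\to i\bar v$, there is a small $\varepsilon_0>0$ such that $\operatorname{Re}f'<0$ for $0<r\le\varepsilon_0$ and $|t-\bar v|\le\varepsilon_0$. This proves the claim at those heights. For $t\le\bar v-\varepsilon_0$, it follows from continuity. For $\bar v+\varepsilon_0\le t\le t_1$, the number $f''(it)$ is purely imaginary, so

$$\operatorname{Re}f(r+it)=h+rf'(it)+\mathcal O(|r|^3).$$

On the path, $r(t-t_+)\le0$ and $|t-t_+|\ge|r|$. The right side is thus at most $h-cr^2$. On the final ray, $\operatorname{Re}f$ decreases at rate at least $R/2$. This proves the claim. For small $\varepsilon$, the second derivative of $\operatorname{Re}f$ along the diagonal segment is also strictly negative.

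For $\omega$ in a small complex ball $U$ around $iv$, the saddle persists as a holomorphic function $b_+(\omega)$. Let $g_+(\omega)$ be the value of $f$ there. Translate the diagonal segment so that it passes through $b_+(\omega)$, and reconnect its ends. If $U$ is small, then $\operatorname{Re}f\le\operatorname{Re}g_+-c|b-b_+|^2$ on that segment. On the rest of the path, $\operatorname{Re}f\le\operatorname{Re}g_+-c$, with linear decrease along the ray. By Laplace's method, this half contributes

$$\rho^{1/2-m-\Sigma\zeta}\,e^{\rho g_+(\omega)}\big(b_+(\omega)^{-m}A_+(\omega)+\mathcal O(\rho^{-1/2})\big)\tag{5}$$

uniformly on $U$. Here $|A_+|$ and $|b_+|$ are bounded above and away from zero.

*The lower half.* If $\Sigma v>0$, use the path $-\infty-it_1\to\varepsilon-it_1\to\varepsilon$. On it, $\operatorname{Re}f\le-h+o(1)$ as $\varepsilon$ and $U$ shrink, so its contribution is absorbed in the error term of (5). We also take $U$ small enough that $\Sigma\xi>0$ on it.

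If $\Sigma v=0$, then $v$ has a negative coordinate. The mirror construction gives a second term of the form (5), with $b_-,g_-,A_-$.

*Conclusion.* For purely imaginary $\omega=iv'\in U$, the saddles are purely imaginary and $\operatorname{Re}g_\pm=\pm\frac\pi2\Sigma v'$. Since $g_\pm$ are Lipschitz,

$$\rho\operatorname{Re}g_\pm(\zeta/\rho)=\pm\tfrac\pi2\Sigma\xi+\mathcal O(|\eta|).$$

Finitely many of the balls $U$ cover $\{iv:|v|=1\}$. If $C_0$ is large and $\rho\ge E$, then $\zeta/\rho$ lies in one of them, and (5) gives a). If $|\Sigma\xi|\ge E$, the term with the sign of $\Sigma\xi$ has at least twice the modulus of any other term, for both values of $m$. This gives b). ∎

Lemma 3 leaves room for zeros of $I_1$ near the hyperplane $\Sigma\xi=0$. The next lemma lets us go around them.

**Lemma 4.** *For $|\operatorname{Re}\zeta|\le2$ and $\varrho\in(0,1]$, there is a radius $r\in(0,\varrho]$, measurable in $\zeta$, such that $I_1\ne0$ and $|Q|\le C\varrho^{-C}$ on the circle $\{\zeta+ze_1:|z|=r\}$.*

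*Proof.* We first find $r_0\in[1,C]$ and a zero-free entire function $\Theta$ such that $f_m(z)=\Theta(z)I_m(\zeta+ze_1)$ satisfies

$$|f_1|,|f_2|\le C\ \text{ on }|z|\le4r_0,\qquad|f_1(z_0)|\ge c\ \text{ for some }|z_0|=r_0 .$$

Let $\xi=\operatorname{Im}\zeta$. If $|\xi|$ exceeds a large constant $C_1$, take $r_0=3C_0$ and

$$\Theta(z)=|\xi|^{\Sigma\zeta+z+1/2}e^{-\frac\pi2|\Sigma\xi|}.$$

Lemma 3 gives both bounds, with $z_0=\pm ir_0$ according to the sign of $\Sigma\xi$. If $|\xi|\le C_1$, take $\Theta=1$, $r_0=C_1+3C_0$ and $z_0=ir_0$. Then use Lemma 3b and compactness.

Consider the Blaschke factors of the disc $|z|<4r_0$. Each zero of $f_1$ in $|z|\le2r_0$ has a factor whose modulus at $z_0$ is bounded away from one. Hence there are at most $N\le C$ such zeros $z_k$.

Write $f_1=f_0\prod_k(z-z_k)$. The maximum principle gives $|f_0|\le C$ on $|z|\le4r_0$, and we have $|f_0(z_0)|\ge c$. Harnack's inequality for $\log(C/|f_0|)$ on $|z|<2r_0$ then gives $|f_0|\ge c$ on $|z|\le1$.

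One of the radii $j\varrho/(N+1)$, $1\le j\le N+1$, is at distance at least $\varrho/(2N+2)$ from every $|z_k|$. On that circle, $|f_1|\ge c\varrho^N$. Choosing the first radius in this list that satisfies the conclusion makes the choice measurable. ∎

### D. Construction of the probe

For $u\in\mathbb R_+^S\setminus\{0\}$, define $n(u)$ by $\phi(e^{-n(u)}u)=R$. By the implicit function theorem, $n$ is analytic in a neighborhood of its domain. Since $n(tu)=n(u)+\log t$, we have

$$|n(u)-\log|u||\le C,\qquad\|\nabla n(u)\|\le Ce^{-n(u)}.$$

Writing $\mathcal N$ for the standard normal distribution function,

$$F(u)=\mathbb 1\{n(u)<0\},\qquad F_\tau(u)=\mathcal N(-n(u)/\tau).\tag{6}$$

Let $\ell=\log T$ be large, let $\delta=e^{-\ell}$, and fix a coordinate $s$. Set

$$G=-\partial_sH_\delta,\qquad K_\tau=-\partial_sF_\tau,\qquad\Omega(y)=\exp\Big(\frac4\ell\sum_k[y_k]^+\Big).$$

Thus $a_{\delta,s}(w,x)=w_sG(w\circ x)$.

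**Lemma 5.** *There are at most $C\ell$ scales $\tau_j\in(0,1/\ell]$ and real kernels $k_j$ on $\mathbb R^S$ such that*

$$\int\frac{|k_j(y)|}{\Omega(y)}\,dy\le C\ell^C\tau_j\tag{7}$$

*and, whenever all coordinates of $u$ are at least $e^{-2\ell}$,*

$$\Big|G(u)-\sum_j\int k_j(y)K_{\tau_j}(u\circ e^y)\,dy\Big|\le e^{-\ell}.\tag{8}$$

*Proof.* The functions $G$ and $K_\tau$ are bounded and continuous, and they decay faster than any power of $|u|$. Put $\sigma=\Sigma\zeta-1$. Lemma 2 and integration by parts give

$$\hat G(\zeta)=\Gamma(\zeta)I_2(\zeta-e_s)e^{\delta^2\sigma^2/2},\qquad\hat K_\tau(\zeta)=\Gamma(\zeta)I_1(\zeta-e_s)e^{\tau^2\sigma^2/2}.$$

These identities hold first for $\operatorname{Re}\zeta_s>1$, and then for all positive real parts by analyticity. Wherever $I_1(\zeta-e_s)\ne0$, it follows that

$$\hat G=M_\tau\hat K_\tau,\qquad M_\tau(\zeta)=Q(\zeta-e_s)e^{(\delta^2-\tau^2)\sigma^2/2}.$$

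From now on, let $\zeta=(2/\ell)\mathbf 1+i\xi$. Stirling's formula and Lemma 3a give

$$|\hat G(\zeta)|\le C\ell^S(1+|\xi|)^C\exp\Big(-\frac\pi2(|\xi|-|\Sigma\xi|)-\frac{\delta^2}2(\Sigma\xi)^2\Big).\tag{9}$$

The same bound holds for $\hat K_\tau$ with $\tau$ in place of $\delta$. Both transforms are integrable in $\xi$, so Mellin inversion applies. In particular,

$$G(u)=(2\pi)^{-S}\int\hat G(\zeta)u^{-\zeta}d\xi,\tag{10}$$

where $u^{-\zeta}=\prod_ku_k^{-\zeta_k}$ has modulus at most $e^{4S}$ for the stated $u$.

Take a smooth dyadic partition of unity $\sum_{j\in\mathbb Z}\chi_0(2^{-j}\xi)=1$ on $\xi\ne0$, with $\chi_0\ge0$ supported in $1/2\le\|\xi\|\le2$. Take also a smooth $\chi_1:\mathbb R^S\setminus\{0\}\to[0,1]$ that is homogeneous of degree zero. Let it equal $1$ where $|\Sigma\xi|\ge|\xi|/2$ and $0$ where $|\Sigma\xi|\le|\xi|/4$. Put

$$\chi=\chi_0\chi_1,\qquad J=\{j:\ell\le2^j\le e^{3\ell}\},\qquad\chi_*(\xi)=1-\sum_{j\in J}\chi(2^{-j}\xi).$$

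We split (10) accordingly.

*Frequencies in the cone.* For $j\in J$, set $\tau_j=2^{-j}$. By Lemma 3b, $M_{\tau_j}$ is holomorphic and bounded by $C2^{-j}$ within complex distance $c2^j$ of the support of $\chi(2^{-j}\xi)$. Its Gaussian factor is bounded there because $\operatorname{Re}\sigma^2\le0$ and $|\sigma|\le C2^j$.

By Cauchy's estimates, the derivatives of order $d$ of $\chi(2^{-j}\xi)M_{\tau_j}(\zeta)$ are $\mathcal O_d(2^{-j(1+d)})$. Rescaling and integrating by parts $S+1$ times gives

$$\chi(2^{-j}\xi)M_{\tau_j}(\zeta)=\int\tilde k_j(y)e^{-i\langle\xi,y\rangle}dy,\qquad\|\tilde k_j\|_{L^1}\le C2^{-j}.$$

By inversion for $K_{\tau_j}$, this part of (10) equals $\int k_j(y)K_{\tau_j}(u\circ e^y)dy$, where $k_j(y)=\tilde k_j(y)e^{2\Sigma y/\ell}$. This kernel satisfies (7).

*Negligible frequencies.* If $\chi_*(\xi)\ne0$ and $|\xi|>\ell^2$, then either $|\Sigma\xi|\le|\xi|/2$, or else $|\Sigma\xi|>|\xi|/2\ge e^{2\ell}$. In both cases the exponential in (9) is at most $e^{-|\xi|/4}$. These frequencies contribute at most $e^{-\ell}$ to (10) when $\ell$ is large.

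*The remaining frequencies.* Set $\tau_0=\ell^{-2}$. For each $|\xi|\le\ell^2$, apply Lemma 4 at $\zeta-e_s$ with $\varrho=1/\ell$. Let $\zeta'$ run over the corresponding circle around $\zeta$. There $|M_{\tau_0}(\zeta')|\le C\ell^C$, and all real parts of $\zeta'$ lie in $[1/\ell,3/\ell]$. The mean value property and the definition of $\hat K_{\tau_0}$ give

$$\hat G(\zeta)u^{-\zeta}=\operatorname*{avg}_{\zeta'}\hat G(\zeta')u^{-\zeta'}=\operatorname*{avg}_{\zeta'}M_{\tau_0}(\zeta')\int K_{\tau_0}(u\circ e^y)e^{\sum_k\zeta'_ky_k}dy .$$

Integrating against $(2\pi)^{-S}\chi_*(\xi)\,d\xi$ over $|\xi|\le\ell^2$ produces a kernel with

$$|k_0(y)|\le C\ell^C\,\Omega(y)e^{-|y|/\ell}.$$

This gives (7) after enlarging $C$. Finally, $G$ and $K_\tau$ are real, so we may replace every kernel by its real part. ∎

*Proof of Theorem 1.* Let $w\in[w_*,W]^S$ and $x\in\mathcal P_\delta$. For large $\ell$, Lemma 5 applies to $u=w\circ x$. We turn (8) into a feasible experiment in three steps.

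*Step 1: truncation.* Choose $\mathcal Q=\{q\in\mathbb R_+^S:c\le|q|\le C\}$ so that $|n(w\circ q)|\ge1$ for all nonzero $q\notin\mathcal Q$ and all such $w$. With $q=x\circ e^y$ and $n=n(w\circ q)$, we have $[y_k]^+\le2\ell+|n|+C$. Hence $\Omega(y)\le Ce^{|n|}$. For $q\notin\mathcal Q$ and $\tau\le1/\ell$, formula (6) gives

$$\Omega(y)|K_\tau(w\circ q)|\le C\tau^{-1}e^{2|n|-n^2/(2\tau^2)}\le e^{-\ell}.$$

By (7), restricting (8) to $x\circ e^y\in\mathcal Q$ costs at most $C\ell^Ce^{-\ell}$. On the retained set, $y_k\le\ell+C$ for all $k$, so $\Omega(y)\le C$.

*Step 2: one-sided differentiation.* For $q\in\mathcal Q$, let $f(z)=F_{\tau_j}(w\circ(q+ze_s))$. Then $w_sK_{\tau_j}(w\circ q)=-f'(0)$.

The points $w\circ q$ lie in a fixed compact set, near which $n$ is holomorphic with bounded derivative. Also, $|\mathcal N|\le2$ on the strip $|\operatorname{Im}z|\le1$. By (6), $f$ is therefore holomorphic and bounded by $2$ on a disc of radius $r_j=c\tau_j$. Its Taylor polynomial of degree $d=\lceil2\ell\rceil$ approximates it within $2^{1-d}$ on $[0,r_j/2]$.

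Markov's inequality bounds the derivative at $0$ of any polynomial of degree $d$ by $4d^2/r_j$ times its supremum on $[0,r_j/2]$. By Hahn–Banach, there is a signed measure $\nu_j$ on this interval that represents the derivative on these polynomials, with total variation at most $C\ell^2/\tau_j$. Consequently,

$$\Big|f'(0)-\int f\,d\nu_j\Big|\le C\ell^2e^{-\ell}/\tau_j .$$

The factor $1/\tau_j$ cancels against (7). Writing $\tilde p=e^{\tau_jZ}(x\circ e^y+ze_s)\in\mathbb R_+^S$, we obtain

$$a_{\delta,s}(w,x)=-\sum_j\iint\mathbb 1\{x\circ e^y\in\mathcal Q\}\,\mathbb E_ZF(w\circ\tilde p)\,k_j(y)\,dy\,\nu_j(dz)+\mathcal O(\ell^Ce^{-\ell}).\tag{11}$$

*Step 3: feasibility and sampling.* If $\Sigma\tilde p>P$, then

$$\prod_k(1+w_k\tilde p_k)\ge1+w_*P=e^R,$$

so $F(w\circ\tilde p)=0$. Infeasible allocations can thus be removed from (11).

Draw $s$ uniformly. Draw $(j,y,z)$ from the normalization of the measure $|k_j(y)|\Omega(y)^{-1}dy\,|\nu_j|(dz)$, whose total mass is $m_s\le C\ell^C$. Draw $Z$ independently. If $x\circ e^y\in\mathcal Q$ and $\tilde p\in\mathcal P$, return $\tilde p$ and

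$$\psi=\pm S\,m_s\,\Omega(y)\,e_s,$$

with sign opposite to that of $k_j(y)\nu_j(dz)$. Otherwise return $(x,0)$.

This probe has size at most $C\ell^C$. By (11), its bias is at most $C\ell^C/T$. ∎

### E. Lower bounds: proof of Theorem 3

Let $\theta=e^{R/S}-1$. Choose $h_1<h_2$ in the interval $(\max\{w_{\min},1/\lambda\},W)$. For part b), also require $h_2<w_\circ$. Define

$$d(y)=\frac\lambda2\Big(\frac{h_1}{1+h_1y}+\frac{h_2}{1+h_2y}\Big).$$

This function is decreasing, with $d(0)>1$. Pick $y_0$ with $\theta/W<y_0<\min\{\theta/h_2,P/S\}$. If $d(y_0)\ge1$, set $y_*=y_0$ and $r=1/d(y_0)$. Otherwise set $r=1$, and let $y_*\in(0,y_0)$ solve $d(y_*)=1$.

Under $\mathbb P_\pm$, the gains are $w(t)=h(t)\mathbf 1$ with $h(t)$ i.i.d. The values $h_1,h_2,W$ have respective probabilities

$$r(\tfrac12\mp\varepsilon),\qquad r(\tfrac12\pm\varepsilon),\qquad1-r.$$

Let $y(p)=\Sigma p/S$. By concavity of the rate, replacing $p$ by $y(p)\mathbf 1$ cannot increase the loss.

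The expected loss at $y\mathbf 1$ is convex in $y$. On a fixed neighborhood of $y_*$ it is smooth, with second derivative in $[c,C]$. Its derivative at $y_*$ is $\mp c'\varepsilon$ for a constant $c'>0$. For all sufficiently small $\varepsilon$, the excess of the expected loss at $p$ over its minimum is therefore at least:

- $c\varepsilon^2$ under $\mathbb P_+$, if $y(p)\le y_*$;
- $c\varepsilon^2$ under $\mathbb P_-$, if $y(p)\ge y_*$;
- $c$ under either law, if $y(p)\ge\theta/h_2$.

The law of the feedback depends on the sign only if $p$ is acknowledged at gain $h_2$ and not at gain $h_1$. This requires $y(p)\ge\theta/h_2$, and the divergence between the two feedback laws is then at most $C\varepsilon^2$.

Let $\mathcal R_\pm$ be the expected total excess, so that $\mathcal R_\pm\le\mathbb E_\pm[Reg(T)]$. By the chain rule, the laws of the device's history satisfy

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\varepsilon^2\mathcal R_+.$$

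If this divergence exceeds $1/2$, then $\mathcal R_+\ge c/\varepsilon^2$. Otherwise, Pinsker's inequality gives

$$\mathbb P_+\{y(p(t))\le y_*\}+\mathbb P_-\{y(p(t))>y_*\}\ge\tfrac12$$

for every $t$, so $\mathcal R_++\mathcal R_-\ge c\varepsilon^2T$. Taking $\varepsilon=cT^{-1/4}$ proves a).

In case b), we have $\theta/h_2>P/S$, so the divergence is zero. Taking $\varepsilon$ to be a small constant proves b). ∎

### F. A known safe allocation: proof of Theorem 4

The set $\mathcal W=\{w\in[0,W]^S:\phi(w\circ\bar p)\ge R\}$ is compact and excludes $0$. Let $\mathcal U$ be the nonempty open set of $q$ with $\Sigma q<P$ and $q_s>\bar p_s$ for all $s$. For $w\in\mathcal W$ and $q\in\mathcal U$, we have $n(w\circ q)\ge0$. Thus, for integers $k\ge1$,

$$\int_0^1kt^{k-1}F(w\circ tq)\,dt=e^{-kn(w\circ q)}.\tag{12}$$

We claim that these functions of $w$ span a dense subspace of $C(\mathcal W)$. Let $\nu$ be a finite signed measure on $\mathcal W$ that annihilates them.

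The map $q\mapsto\int e^{-kn(w\circ q)}d\nu(w)$ is real-analytic on $(0,\infty)^S$. It vanishes on $\mathcal U$, hence everywhere. By the Weierstrass theorem, the image of $\nu$ under $w\mapsto e^{-n(w\circ q)}$ is zero. Therefore

$$\int F(w\circ q)\,d\nu(w)=0\quad\text{for all }q\in(0,\infty)^S.\tag{13}$$

Suppose that $\nu\ne0$. Let $\nu_J$ be its restriction to the vectors with support exactly $J$, and take $J$ minimal under inclusion with $\nu_J\ne0$. The set $J$ is nonempty. Sending $q_s\to\infty$ for $s\notin J$ shows that (13) holds for $\nu_J$ alone. Averaging over scalings of $q$, it also holds with $F_1=\mathcal N(-n)$ in place of $F$.

Use logarithmic coordinates $z\in\mathbb R^J$, with the coordinates of $u$ outside $J$ set to zero. Differentiating once in each $\log q_s$, $s\in J$, shows that $\nu_J$ annihilates all translates of

$$K(z)=\Big(\prod_{s\in J}\partial_{z_s}\Big)F_1(e^z).$$

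By (6) and homogeneity, $|K(z)|\le Ce^{\Sigma z-n(e^z)^2/4}$, where $n(e^z)=\max_sz_s+\mathcal O(1)$. So $K$ decays exponentially. Moreover $\int K=\pm1$, since $F_1$ tends to $1$ at the origin and to $0$ at infinity. The Fourier transform of $K$ is thus real-analytic and nonzero almost everywhere. This forces $\nu_J=0$, a contradiction. The claim follows by Hahn–Banach.

Now fix a small $\delta>0$. The map $a_\delta$ is uniformly continuous on $\mathcal W\times\mathcal P_\delta$. At each point of a sufficiently fine finite net of $\mathcal P_\delta$, approximate its coordinates by finite linear combinations of (12). Each combination is an integral of $F(w\circ\,\cdot\,)$ against a finite signed measure on $\mathcal P$. Sampling from the measures attached to the nearest net point gives probes of some finite size $B(\delta)\ge1$, with bias at most $\delta$ on $\mathcal W$.

Proposition 2 with $\alpha=1/T$ then gives

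$$\mathbb E[Reg(T)]\le C\big[B(\delta)^2\sqrt T\log T+\delta T\big].$$

Letting $\delta$ tend to zero slowly enough with $T$ completes the proof. ∎
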